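# Determinantal Densities of Regularized Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solving a regularized least squares problem with randomly perturbed data produces reconstructions that can be exactly sparse. For piecewise linear regularization and an injective forward operator, Everink, Dong and Andersen showed that on each face of the regularization function these reconstructions follow the restricted Bayesian posterior. In this paper, we determine what replaces this formula for an arbitrary convex regularization function and a forward operator of any rank. Given the residual, the density is the restricted posterior times the determinant of a positive definite matrix that depends affinely on the signal. The order $c$ of the matrix is explicit, and it is zero in the piecewise linear case. No smoothness is assumed, and every such determinant occurs. It follows that the conditional distribution is log-concave and has $\chi^2$-divergence at most $\binom{2c}{c}-1$ from the restricted posterior, which is sharp. The main step is a structure theorem for possibly singular Monge–Ampère measures.

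## 1. Introduction

A signal $x\in\mathbb R^n$ observed through noisy measurements $b=Ax+e$, with $A\in\mathbb R^{m\times n}$, is often estimated by minimizing $\frac12\|Ax-b\|^2+f(x)$, where the convex function $f$ favors simple signals. One way to attach uncertainty to this estimate is the posterior
$$
\pi(x\,|\,b)\propto\exp\left(-\tfrac12\|Ax-b\|^2-f(x)\right).\tag{1.1}
$$
Another is to solve the problem again with perturbed data,
$$
x^\star=\operatorname*{argmin}_{x\in\mathbb R^n}\left\{\tfrac12\|Ax-\hat b\|^2+f(x)\right\},\qquad \hat b\sim\mathcal N(b,I).\tag{1.2}
$$
A noise covariance and a Gaussian prior can be absorbed into $A$ and $b$. The law of $x^\star$ is the regularized Gaussian distribution of Everink, Dong and Andersen [8]. Its samples retain the exact sparsity that $f$ promotes.

The main theorem of that paper, [8, Theorem 2.10], relates the two constructions. If $A$ has rank $n$ and $f$ is convex and piecewise linear, then $x^\star$ conditioned on a face of $f$ has a density proportional to (1.1) on that face. The hypotheses exclude isotropic total variation, the group lasso, the nuclear norm and underdetermined problems. More general regularization and the underdetermined case are left for further study in [8].

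Several related results are known. The distribution of the lasso was described for all ranks in [11]. For curved penalties, Tian Harris et al. [15] invert the optimality conditions and obtain a Jacobian factor, which they compute for the group lasso. This approach needs a smooth parameterization of pieces of the graph of $\partial f$.

Without smoothness, Caravenna and Daneri [3] proved that the conditional measures of Lebesgue measure on the faces of a convex function are equivalent to Hausdorff measure. Applied to a Moreau envelope, this gives a positive conditional density, but not its form. Ciosmak [4], working on a conjecture of Klartag, proved log-concavity on those isometric leaves of a 1-Lipschitz map whose dimension is that of the target. For a proximal operator these correspond to the full-dimensional faces.

In this paper, we remove both hypotheses of [8, Theorem 2.10] and assume only that (1.2) almost surely has a unique solution. The residual $r^\star=\hat b-Ax^\star$ almost surely determines the face $F$ that contains $x^\star$. Theorem 3.2 shows that
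$$
\pi(x\,|\,r^\star=r)\ \propto\ \det M_r(x)\,\exp\left(-\tfrac12\|Ax-b\|^2-f(x)\right),\qquad x\in F.\tag{1.3}
$$
The symmetric matrix $M_r(x)$ is affine in $x$, positive definite on $F$ and independent of $b$. Its order is
$$
c(F)=\operatorname{rank}A-\dim F-\dim\left(\partial f_F\cap\operatorname{range}A^T\right),\tag{1.4}
$$
where $\partial f_F$ is the subdifferential on $F$. For piecewise linear $f$ the order is zero, and we recover the theorem of [8]. Conversely, every determinant of this kind occurs, up to a translation of the variable. Thus (1.3) identifies exactly which corrections to the posterior are possible.

That the correction is a polynomial is the easier part. It follows from partial Legendre transforms and mixed Monge–Ampère measures [5], tools that are also combined in [16]. The difficulty is to produce the matrices, because these measures may be singular and there is then no Hessian to evaluate. We rescale by sections, as is customary for the Monge–Ampère equation, and classify the limits. The doubling hypothesis used in [2] is unavailable, so we use a covering argument in the spirit of Ewald, Larman and Rogers [10].

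Section 2 proves the structure theorem for Monge–Ampère measures and applies it to proximal operators. Section 3 derives (1.3) and compares it with the posterior. Section 4 contains examples showing that the results are sharp. Auxiliary lemmas are collected in Appendix A.

## 2. Regularized Distributions for General Convex Functions

Subsection 2.1 concerns Monge–Ampère measures alone. In Subsection 2.2 we use it to decompose Lebesgue measure along the faces of a regularization function. We write $|S|$ for the Lebesgue measure of a set, $u^*$ for the convex conjugate, $D^2u$ for the distributional Hessian and $\#$ for the pushforward of a measure. Standard convex analysis is used as in [14].

### 2.1. General theory

In this subsection, the convex functions $u,v,\varphi_i$ are finite on $\mathbb R^k$. The $\varepsilon$-subdifferential of $u$ is
$$
\partial_\varepsilon u(w)=\{y: u(w)+u^*(y)-w\cdot y\le\varepsilon\}.
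$$
Let $G_u$ be the image of Lebesgue measure on $\operatorname{int}\operatorname{dom}u^*$ under $y\mapsto(\nabla u^*(y),y)$. It is carried by the graph of $\partial u$. Its first marginal is the Monge–Ampère measure, $\operatorname{MA}(u)(W)=|\partial u(W)|$.

We call $u$ *nondegenerate* if $G_u\ne0$. Equivalently, there is no direction along which $u$ is affine on every line. In that case $\int\chi\,D^2u$ is positive definite for some nonnegative $\chi\in C_c^\infty$.

For convex $\varphi_0,\dots,\varphi_d$ and $\lambda\in\mathbb R_+^{d+1}$, put $\varphi_\lambda=\sum_i\lambda_i\varphi_i$ and $\varphi=\sum_i\varphi_i$. By Lemma A.1,
$$
\operatorname{MA}(\varphi_\lambda)(dw)=p(\lambda,w)\operatorname{MA}(\varphi)(dw),\tag{2.1}
$$
where $p(\cdot,w)$ is a homogeneous polynomial of degree $k$. To identify it, we first study the configurations that arise as limits of rescalings.

**Definition 2.1.** Let $p$ be a homogeneous polynomial of degree $k$ in two variables with $p(1,0)=1$. Convex functions $u,v$ form a *uniform pair* with polynomial $p$ if there is a nonzero Borel measure $\Gamma$ on $\{(w,y,z):y\in\partial u(w),\ z\in\partial v(w)\}$ such that
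$$
G_{au+bv}=p(a,b)\,(w,ay+bz)_\#\Gamma\qquad\text{for all scalars }a,b\ge0.\tag{2.2}
$$

In a uniform pair, $u$ is nondegenerate.

**Proposition 2.2.** *For every uniform pair there is a constant matrix $N$ such that*
$$
D^2v=N\,D^2u\qquad\text{and}\qquad p(a,b)=\det(aI+bN).
$$

*Proof.* We use induction on $k$. The hypothesis and the conclusion are both preserved by linear changes of variables and by adding affine functions.

*Step 1: reduction to degenerate $v$.* Let $\kappa\ge0$ be the largest number for which $\tilde v=v-\kappa u$ is convex. It is finite because $u$ is not affine. Put $\tilde z=z-\kappa y$ and $\tilde p(a,b)=p(a-\kappa b,b)$. For $\chi\in C_c$ and a polynomial $P$, consider the identity
$$
\int\chi(w)P(y)\,dG_{au+b\tilde v}=\tilde p(a,b)\int\chi(w)P(ay+b\tilde z)\,d\Gamma .
$$
It holds for $a\ge\kappa b\ge0$. By Lemma A.1 both sides are polynomials on $\mathbb R_+^2$, so it holds for all $a,b\ge0$. Subgradients are bounded over compact sets, so polynomial approximation gives (2.2) for $u,\tilde v,\tilde p$. Taking $b=1$ and letting $a\to0$ through values with $\tilde p(a,1)\ne0$ shows that $\tilde z\in\partial\tilde v(w)$ almost everywhere. Thus $(u,\tilde v)$ is uniform, and we may assume $\kappa=0$.

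We claim that $v$ is then degenerate. Suppose not, so that $p(0,1)>0$. Fix $w_0$ and define the nonnegative functions
$$
\beta_u=u(w_0)-u(w)-y\cdot(w_0-w),\qquad \beta_v=v(w_0)-v(w)-z\cdot(w_0-w).
$$
With $C=p(1,1)/p(0,1)$, equation (2.2) gives
$$
|\partial_\varepsilon(u+v)(w_0)|=p(1,1)\,\Gamma(\beta_u+\beta_v\le\varepsilon)\le p(1,1)\,\Gamma(\beta_v\le\varepsilon)=C\,|\partial_\varepsilon v(w_0)|.
$$
The convex body on the left contains a translate of the one on the right.

Fix a unit vector $\theta$. The volume of a convex body lies between $1/k$ and $1$ times the product of its width in direction $\theta$ and its largest section orthogonal to $\theta$. Hence the widths of the two bodies satisfy $W_{u+v}(\varepsilon)\le kC\,W_v(\varepsilon)$. By the formula for the support function of an $\varepsilon$-subdifferential [14, Section 23],
$$
W_v(\varepsilon)=\sum_\pm\ \inf_{t_\pm>0}\frac{v(w_0\pm t_\pm\theta)-v(w_0)+\varepsilon}{t_\pm}.
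$$

Write $D_v(t)=v(w_0+t\theta)+v(w_0-t\theta)-2v(w_0)$, and suppose $\varepsilon:=D_{u+v}(t)>0$. Then $W_{u+v}(\varepsilon)\ge\varepsilon/t$. Indeed, the two difference quotients have a nonnegative sum, and this sum is at least $\varepsilon/t$ if both $t_\pm\ge t$. Otherwise one of the terms $\varepsilon/t_\pm$ is at least $\varepsilon/t$. With $L=4kC$ we obtain
$$
\frac\varepsilon t\le kC\,\frac{D_v(Lt)+2\varepsilon}{Lt}.
$$
Therefore $D_u(t)\le D_{u+v}(t)\le D_v(Lt)$, which also holds when $D_{u+v}(t)=0$.

The constant $L$ is independent of $w_0,\theta,t$. Dividing by $t^2$ and letting $t\to0$ in the sense of distributions gives $D^2u\preceq L^2D^2v$. So $v-L^{-2}u$ is convex, contradicting $\kappa=0$.

*Step 2: slicing.* After a rotation and the subtraction of a linear function, we can write $w=(w',w'')\in\mathbb R^{k'}\times\mathbb R^l$ with $l\ge1$, where $v$ depends only on $w'$ and is nondegenerate on $\mathbb R^{k'}$. If $k'=0$, then $p=a^k$ and $N=0$ works. This covers $k=1$.

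Otherwise write $y=(y',\tau)$ and $z=(z',0)$. Let $\Theta$ be the projection of $\operatorname{int}\operatorname{dom}u^*$ onto the $\tau$ coordinates. For $\tau\in\Theta$ put
$$
u^\tau(w')=\inf_{w''}\{u(w',w'')-\tau\cdot w''\}.
$$
This function is finite, convex and nondegenerate in $w'$. It is concave in $\tau$, and hence jointly continuous.

For $a>0$ we have $(au+bv)^*(y',a\tau)=(au^\tau+bv)^*(y')$. By Fubini's theorem and (2.2), for nonnegative Borel $\Phi$ and $\chi$,
$$
a^l\int_\Theta\chi(\tau)\int\Phi\,dG_{au^\tau+bv}\,d\tau=p(a,b)\int\chi(\tau)\,\Phi(w',ay'+bz')\,d\Gamma .
$$
The case $(a,b)=(1,0)$ lets us disintegrate the $(w',y',z',\tau)$-marginal of $\Gamma$ as $\Gamma^\tau d\tau$. Using countably many test functions, we find that for almost every $\tau$ and all rational $a,b>0$,
$$
G_{au^\tau+bv}=a^{-l}p(a,b)\,(w',ay'+bz')_\#\Gamma^\tau .
$$
By Lemma A.1, $p'=a^{-l}p$ is a homogeneous polynomial of degree $k'$, and the identity extends to all $a,b\ge0$. So $(u^\tau,v)$ is a uniform pair. By induction,
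$$
D^2v=N_\tau D^2u^\tau,\qquad\det(aI+bN_\tau)=p'(a,b).
$$

*Step 3: independence of $\tau$.* Choose a test function $\chi\ge0$ and coordinates on $\mathbb R^{k'}$ with $\int\chi D^2v=I$. Then $Q_\tau=\int\chi D^2u^\tau$ is symmetric, continuous in $\tau$, and equal to $N_\tau^{-1}$ for almost every $\tau$. Consequently $D^2u^\tau=Q_\tau D^2v$ for every $\tau\in\Theta$, and the eigenvalues of $Q_\tau$ do not depend on $\tau$.

Let $\tau$ be the midpoint of $\tau_1,\tau_2\in\Theta$. By concavity,
$$
\delta=u^\tau-\tfrac12(u^{\tau_1}+u^{\tau_2})\ge0 .
$$
Moreover $D^2\delta=QD^2v$, where $Q=Q_\tau-\frac12(Q_{\tau_1}+Q_{\tau_2})$ is symmetric with trace zero.

If $Q\ne0$, it has an eigenvector $\theta$ with eigenvalue $\mu<0$, and $\partial_\theta^2\delta=\mu\,\partial_\theta^2v$. On every line parallel to $\theta$, the function $\delta$ is then concave and nonnegative, hence constant. This gives $\partial^2_\theta v=0$, contradicting nondegeneracy. Thus $Q=0$. Since $Q_{\tau_1}$, $Q_{\tau_2}$ and their midpoint have the same Frobenius norm, they are equal. Denote the common value by $Q_0$.

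It follows that $u^\tau(w')=u_1(w')+\alpha(\tau)\cdot w'+\alpha_0(\tau)$. Concavity in $\tau$ for every $w'$ forces $\alpha$ to be affine, and we may take $\alpha(\tau)=Z\tau$ for a matrix $Z$. Conjugating back in $\tau$ gives
$$
u(w',w'')=\sup_{\tau\in\Theta}\{\tau\cdot w''+u^\tau(w')\}=u_1(w')+u_2(w''+Z^Tw')
$$
for a convex $u_2$. In the coordinates $(w',w''+Z^Tw')$, the matrix $N=\operatorname{diag}(Q_0^{-1},0)$ satisfies $D^2v=ND^2u$ and $\det(aI+bN)=a^lp'(a,b)=p(a,b)$. ∎

We can now identify the polynomial in (2.1).

**Theorem 2.3.** *Let $\varphi_0,\dots,\varphi_d$ be convex on $\mathbb R^k$. For $\operatorname{MA}(\varphi)$-almost every point $w$ at which $\varphi$ is differentiable, there are symmetric positive semidefinite $k\times k$ matrices $M_0,\dots,M_d$ with sum $I$ such that*
$$
p(\lambda,w)=\det\Big(\sum_i\lambda_iM_i\Big).
$$

*Proof.* It suffices to treat a bounded Borel set $B$ of differentiability points of $\varphi$. Every $\varphi_i$ is differentiable on $B$. By adding to each $\varphi_i$ the squared distance to a large ball, we may assume that $\psi=\varphi^*$ is finite. Let $E$ be the set of $x$ at which $w(x)=\nabla\psi(x)$ exists and lies in $B$. Then $\operatorname{MA}(\varphi)|_B$ is the image of Lebesgue measure on $E$ under $w(\cdot)$. Write $S_x(T)=\partial_T\varphi(w(x))$.

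*Step 1: choice of a point and of scales.* Let $H(y)$ be the vector consisting of $1_E(y)$ and the coefficients of $p(\cdot,\nabla\psi(y))$. By Lemma A.3(a) and a diagonal argument, there are $t_n\to0$ such that, for almost every $x\in E$ and every integer $K\ge1$,
$$
\frac1{|S_x(Kt_n)|}\int_{S_x(Kt_n)}\|H(y)-H(x)\|\,dy\to0.\tag{2.3}
$$
Next apply Lemma A.3(b) with $\delta=4^{-l}$. For each $n$ and large $l_0$, the inclusions
$$
S_x(8^lt_n)-x\subset4^l\,(S_x(t_n)-x)\qquad\text{for all }l\ge l_0\text{ with }8^lt_n\le1\tag{2.4}
$$
hold outside a subset of $E$ of measure at most $C2^{-l_0/2}$. By Fatou's lemma, almost every $x\in E$ satisfies (2.4) for some $l_0$ and infinitely many $n$. Fix such an $x$ that also satisfies (2.3), and pass to that subsequence. Put $w_*=w(x)$ and $p_*=p(\cdot,w_*)$.

*Step 2: rescaling.* By John's ellipsoid theorem there is an invertible matrix $L_n$ such that $L_n^{-1}(S_x(t_n)-x)$ contains a unit ball and lies in $\{\|z\|\le2k\}$. Define
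$$
\varphi_i^n(w)=\frac{\varphi_i(w_*+t_nL_n^{-T}w)-\varphi_i(w_*)}{t_n}-\nabla\varphi_i(w_*)\cdot L_n^{-T}w\ \ge0 .
$$
The conjugate $\psi^n$ of $\varphi^n=\sum_i\varphi_i^n$ is nonnegative and vanishes at $0$. Its sublevel sets are
$$
\{\psi^n\le K\}=L_n^{-1}(S_x(Kt_n)-x).
$$

Fix $l\ge l_0$ and take $n$ large. By (2.4) and convexity, $\psi^n(z)\ge2^l\|z\|/(2k)$ whenever $\|z\|\ge2k4^l$. Hence $\varphi^n(w)\le8^l$ for $\|w\|\le2^l/(2k)$. Along a subsequence, each $\varphi_i^n$ therefore converges locally uniformly to a convex function $u_i$ that is finite on all of $\mathbb R^k$.

Since $\psi^n\le1$ on a unit ball with bounded center $z_n$, we have $\varphi^n(w)\ge z_n\cdot w+\|w\|-1$. So $u=\sum_iu_i$ is nondegenerate.

*Step 3: the limit is uniform.* Let $B_n$ and $p_n$ denote $B$ and $p$ in the rescaled variable, and set
$$
\Gamma_n=(w,\nabla\varphi_0^n,\dots,\nabla\varphi_d^n)_\#\big(\operatorname{MA}(\varphi^n)|_{B_n}\big).
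$$
Because all the functions are differentiable on $B_n$, equation (2.1) gives
$$
G_{\varphi_\lambda^n}\big|_{\{w\in B_n\}}=\Big(w,\sum_i\lambda_iy_i\Big)_\#\big(p_n(\lambda,w)\,\Gamma_n\big).\tag{2.5}
$$

Let $W$ be compact. The sets $\partial\varphi^n(W)$ lie in $\{\psi^n\le K\}$ for a fixed $K$, and these sublevel sets have bounded volume. Therefore (2.3) implies
$$
\operatorname{MA}(\varphi^n)(W\setminus B_n)\to0,\qquad\int_W|p_n(\lambda,w)-p_*(\lambda)|\,d\operatorname{MA}(\varphi^n)\to0 .
$$
Since $p_n(\lambda,\cdot)$ is uniformly bounded, also $\operatorname{MA}(\varphi_\lambda^n)(W\setminus B_n)\to0$.

Over each $W$, the measures $\Gamma_n$ have uniformly bounded mass and support. A subsequence converges vaguely to a measure $\Gamma$ carried by $\{y_i\in\partial u_i(w)\text{ for all }i\}$. Lemma A.1(a) lets us pass to the limit in (2.5):
$$
G_{u_\lambda}=p_*(\lambda)\Big(w,\sum_i\lambda_iy_i\Big)_\#\Gamma\qquad(\lambda\in\mathbb R_+^{d+1}).
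$$

Thus $(u,u_\lambda)$ is a uniform pair with polynomial $p_*(a\mathbf 1+b\lambda)$. By Proposition 2.2, $D^2u_\lambda=N_\lambda D^2u$ and $p_*(\lambda)=\det N_\lambda$. Choose a test function $\chi\ge0$ such that $P=\int\chi D^2u$ is positive definite, and put $P_i=\int\chi D^2u_i$. Then $N_\lambda P=\sum_i\lambda_iP_i$, so $M_i=P^{-1/2}P_iP^{-1/2}$ have the required properties. ∎

Differentiability cannot be dropped. For the support functions of four planar segments at successive angles of $45^\circ$, the measures are concentrated at the origin and $p(\cdot,0)$ is a quadratic form of rank four. The determinant on symmetric $2\times2$ matrices has rank only three.

### 2.2. Faces

The following definition extends the polyhedral partition of [8].

**Definition 2.4.** A *face* of a proper lower semicontinuous convex function $f$ is a nonempty set of the form $F=\operatorname{relint}\partial f^*(v)$.

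The function $f$ is affine on $\partial f^*(v)$. If $v'$ is a subgradient at one point of $F$, then $f(x)-v'\cdot x$ is minimized at that point and is therefore constant on $F$. Hence $\partial f$ has a constant value $\partial f_F$ on $F$, and distinct faces are disjoint. It also follows that the direction spaces of $F$ and $\partial f_F$ are orthogonal.

**Definition 2.5.** For a convex set $L$, let $\mathcal D_k(L)$ be the set of functions $a\det M(\cdot)$, where $a\ge0$ and $M$ is an affine map into the symmetric $k\times k$ matrices that is positive definite on $\operatorname{relint}L$. For $k=0$ these are the nonnegative constants.

This class is closed under pointwise convergence. Indeed, we can normalize $M=I$ at a fixed relative interior point. Positivity near that point bounds the coefficients of $M$, and every limit is again positive definite on $\operatorname{relint}L$.

Let $g$ be proper, lower semicontinuous and convex on $\mathbb R^m$, with Moreau envelope $h$. The residual map $R=\operatorname{Id}-\operatorname{prox}_g=\nabla h$ satisfies
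$$
(q-q')\cdot(R(q)-R(q'))\ge\|R(q)-R(q')\|^2,\tag{2.6}
$$
and its fibers are $L_r=R^{-1}(r)=r+\partial g^*(r)=\partial h^*(r)$.

Let $\nu=R_\#\mathcal N(0,I)$. Disintegrating the Gaussian and dividing by its density gives nonzero Radon measures $\sigma_r$ on $L_r$ with
$$
dq=\int\sigma_r(dq)\,\nu(dr).\tag{2.7}
$$

To study $\sigma_r$, fix orthonormal coordinates $q=(t,y,z)\in\mathbb R^d\times\mathbb R^k\times\mathbb R^j$ with $d\ge1$, and write $r=(a,w,s)$ accordingly. Let $J(q)\ge0$ be the Jacobian of the Lipschitz map $z\mapsto\nabla_zh(t,y,z)$, taken to be zero where it does not exist. If $j=0$, let $J=1$. Lebesgue measure on $\mathbb R^0$ is a unit mass.

**Lemma 2.6.** *Let $U\subset\mathbb R^d$ be a $d$-simplex with vertices $t_0,\dots,t_d$, and let $K>0$. Let $B$ be a compact set of vectors $r$ such that $\dim L_r=d$ and $L_r$ contains, for each $i$, a point of norm at most $K$ with first block $t_i$. Then for $\nu$-almost every $r\in B$, the measure $J\sigma_r$ on $L_r\cap\{t\in U\}$ has a density in $\mathcal D_k(U)$ with respect to $dt$.*

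*Proof.* For $r\in B$, the affine hull of $L_r$ is the graph of an affine map $t\mapsto q(t,r)=(t,y(t,r),z(t,r))$. This map is continuous on $U\times B$, because it is bounded and has a closed graph. By (2.6), it has the following uniqueness property for $t\in U$:
$$
q'\text{ has first block }t\ \text{ and }\ (q'-q(t,r))\cdot(R(q')-r)=0\quad\Longrightarrow\quad q'=q(t,r).\tag{2.8}
$$

Define finite convex functions on $\mathbb R^k$ by
$$
\varphi_i^s(w)=\max_{\|(y,z)\|\le K}\{w\cdot y+s\cdot z-h(t_i,y,z)\}.
$$
If $r=(a,w,s)\in B$, then $(y(t_i,r),z(t_i,r))$ is a maximizer even without the constraint, and by (2.8) it is the only one. Thus $(w,s)$ determines $r$, and $\varphi_i^s$ is differentiable at $w$ with gradient $y(t_i,r)$. If $\lambda(t)$ denotes the barycentric coordinates of $t\in U$, then
$$
\nabla\varphi^s_{\lambda(t)}(w)=y(t,r).
$$

For a Borel set $B'\subset B$, let $B'_s=\{w:(a,w,s)\in B'\text{ for some }a\}$ and
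$$
\mu_t(B')=\iint1_{B'}(R(t,y,z))\,J(t,y,z)\,dz\,dy .
$$
By (2.8), the map $z\mapsto\nabla_zh(t,y,z)$ is injective where $R\in B$. For the same reason, $r\mapsto(y(t,r),s)$ is injective on the compact set $B$, and so maps Borel sets to Borel sets. The area formula and Fubini's theorem give
$$
\mu_t(B')=\big|\{(y(t,r),s):r\in B'\}\big|=\int\operatorname{MA}\big(\varphi^s_{\lambda(t)}\big)(B'_s)\,ds .\tag{2.9}
$$

Let $\bar t$ be the barycenter of $U$. By (2.1) and (2.9), $\mu_t$ is a polynomial of degree at most $k$ in $t$, and $\mu_t\ll\mu_{\bar t}$. Interpolating at finitely many nodes gives a Borel density $\rho(t,r)=d\mu_t/d\mu_{\bar t}$ that is polynomial in $t$.

Since $s$ is a function of $r$, uniqueness of disintegration shows that, for almost every $s$, $\rho$ is also the density between the corresponding measures in the integrand of (2.9). Theorem 2.3, which is trivial for $k=0$, then gives $\rho(\cdot,r)\in\mathcal D_k(U)$ for $\mu_{\bar t}$-almost every $r$.

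Finally, $J\,dq$ restricted to $q(U\times B)$ is the image of $\rho(t,r)\,dt\,\mu_{\bar t}(dr)$. Comparing with (2.7), we see that for $\nu$-almost every $r\in B$ the restriction of $J\sigma_r$ is either zero or a multiple of such a measure $\rho(t,r)\,dt$. ∎

Let $V_r$ be the direction space of the face $\operatorname{relint}\partial g^*(r)$, and let $N_r$ be the direction space of the subdifferential of $g$ on that face. Put
$$
c(r)=m-\dim V_r-\dim N_r\ge0 .
$$

**Theorem 2.7.** *For $\nu$-almost every $r$, the measure $\sigma_r$ has a nonzero density in $\mathcal D_{c(r)}(L_r)$ with respect to Lebesgue measure on the affine hull of $L_r$.*

*Proof.* We use the following theorem of Drusvyatskiy and Lewis [7]: if $u$ is proper and convex, then for almost every $q$, every minimizer $r$ of $u(r)-q\cdot r$ satisfies $q\in\operatorname{relint}\partial u(r)$. With $u=h^*$, it shows that $\sigma_r$ is carried by $\operatorname{relint}L_r$ for almost every $r$. By Rademacher's theorem, $R$ is also differentiable $\sigma_r$-almost everywhere for almost every $r$.

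Apply Lemma 2.6 for a countable dense set of orthonormal bases, all splittings $(d,k,j)$, all rational simplices and all integers $K$. In each case the eligible vectors $r$ form a Borel set: the condition on the $d+1$ points defines a compact set, and each set $\{r:\dim L_r\ge d\}$ is $\sigma$-compact. The eligible set is therefore exhausted by compact sets up to a $\nu$-null set. Fix $r$ outside all the exceptional sets, and let $d=\dim L_r$. The case $d=0$ is trivial.

Take one of the bases in which $t$ is injective on the affine hull of $L_r$. The interiors of the rational simplices in $t(\operatorname{relint}L_r)$ cover this connected open set. The polynomial densities from Lemma 2.6 agree on overlaps, so they are a single polynomial. Unless it is zero, it is positive on the whole relative interior. A matrix representation on one simplex therefore remains positive definite there. Hence
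$$
J\sigma_r\text{ has a density in }\mathcal D_k(L_r)\quad\text{whenever }k+j=m-d.\tag{2.10}
$$
Taking $j=0$ shows that $\sigma_r$ has a polynomial density $\omega$ that is positive on $\operatorname{relint}L_r$.

It remains to reduce the order to $c(r)$. Let $q=r+x\in\operatorname{relint}L_r$ be a point of differentiability of $R$. The matrix $DR(q)$ is symmetric, with $0\preceq DR(q)\preceq I$. Since $R(x+r')=r'$ for all $r'\in\partial g(x)$, it acts as the identity on $N_r$. Thus $DR(q)\succeq P$, where $P$ is the orthogonal projection onto $N_r$.

Take $j=\dim N_r$, and let the columns of $Z$ be the last $j$ basis vectors. Then
$$
\det(Z^TPZ)\le J(q)\le1 .
$$
Let the bases converge to one whose first $d$ vectors span $V_r$ and whose last $j$ vectors span $N_r$. The lower bound tends to $1$. By (2.10) and continuity of the densities, $\omega$ is a pointwise limit of members of $\mathcal D_{c(r)}(L_r)$. It therefore belongs to that class. ∎

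## 3. Application to Bayesian linear inverse problems

We now return to (1.2). Subsection 3.1 gives the distribution of the solution, and Subsection 3.2 compares it with the posterior.

### 3.1. Randomization of arbitrary rank

**Assumption 3.1.** The function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex. For almost every $q\in\mathbb R^m$, the function $\frac12\|Ax-q\|^2+f(x)$ has exactly one minimizer.

This says only that $x^\star$ is well defined, and it is automatic if $A$ has rank $n$. For piecewise linear $f$, conditions for well-posedness are given in [9]. The setting of [8, Theorem 2.10] corresponds to $A=\Sigma^{-1/2}$ and $b=\Sigma^{-1/2}\mu$.

**Theorem 3.2.** *Under Assumption 3.1, there is a probability measure $\nu$ on $\mathbb R^m$ and, for $\nu$-almost every $r$, a face and a nonzero weight*
$$
F_r=\operatorname{relint}\partial f^*(A^Tr),\qquad\omega_r\in\mathcal D_{c(F_r)}(F_r),
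$$
*all independent of $b$, with the following property. For every $b\in\mathbb R^m$ and every Borel function $\Phi\ge0$,*
$$
\mathbb E\,\Phi(x^\star,r^\star)=\int e^{b\cdot r}\int_{F_r}\Phi(x,r)\,\omega_r(x)\,e^{-\frac12\|Ax-b\|^2-f(x)}\,dx\,\nu(dr).\tag{3.1}
$$
*Here $c(F_r)\ge0$ is given by (1.4), $dx$ is Lebesgue measure on the affine hull of $F_r$, and $A$ is injective on that affine hull. In particular, (1.3) holds.*

*Proof.* A point $x$ is optimal for data $q$ exactly when $A^T(q-Ax)\in\partial f(x)$. This relation is closed, so $x^\star$ is measurable. Since solutions exist for some data, $f^*\circ A^T$ is proper. Apply Subsection 2.2 to $g=(f^*\circ A^T)^*$, for which $g^*=f^*\circ A^T$.

Put $S_r=\partial f^*(A^Tr)$. Then $AS_r\subset\partial g^*(r)$, so every solution for data $q$ has residual $R(q)$. The solutions for $q\in L_r$ are therefore exactly the points $x\in S_r$ with $Ax=q-r$.

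By Assumption 3.1 and Theorem 2.7, for almost every $r$, almost every point of $\partial g^*(r)$ has exactly one preimage in $S_r$. The convex set $AS_r$ then has the same relative interior as $\partial g^*(r)$, that is,
$$
AF_r=\operatorname{relint}\partial g^*(r).
$$
Uniqueness of a preimage in $F_r$ forces $A$ to be injective on its affine hull. Thus $x\mapsto Ax+r$ is an affine bijection from $F_r$ onto $\operatorname{relint}L_r$.

For $x\in F_r$ we have $g(Ax)=r\cdot Ax-f^*(A^Tr)=f(x)$. The equality case of the Fenchel inequality then gives
$$
\partial g(Ax)=\{r':A^Tr'\in\partial f(x)\}.
$$
This set has dimension $m-\operatorname{rank}A+\dim(\partial f_{F_r}\cap\operatorname{range}A^T)$. Hence $c(r)=c(F_r)$.

Finally, for $x\in F_r$,
$$
\tfrac12\|Ax+r-b\|^2=\tfrac12\|Ax-b\|^2+f(x)-b\cdot r+f^*(A^Tr)+\tfrac12\|r\|^2 .
$$
Insert the density of $\hat b$ in (2.7), apply Theorem 2.7 and substitute $q=Ax+r$. Absorbing the factors that depend on neither $x$ nor $b$ into $\omega_r$ gives (3.1). ∎

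### 3.2. Comparison with the posterior

For a face $F$ that occurs in Theorem 3.2, let $\pi_F$ be the probability measure on $F$ with density proportional to (1.1). It is a truncated Gaussian, because $f$ is affine and $A$ is injective on $F$. Write $\chi^2(P\,\|\,Q)=\int(dP/dQ)^2\,dQ-1$.

**Corollary 3.3.** *Under Assumption 3.1, the following hold for almost every $r$, with $F=F_r$ and $c=c(F)$.*

*(a) The polynomial $\omega_r$ has only real zeros along each line in the affine hull of $F$ that meets $F$. If $c\ge1$, then $\omega_r^{1/c}$ is concave on $F$. In all cases, the law $P_r$ of $x^\star$ given $r^\star=r$ is log-concave.*

*(b) For every $b$,*
$$
\chi^2(P_r\,\|\,\pi_F)\le\binom{2c}{c}-1 .
$$
*The same bound holds almost surely for the law of $x^\star$ given only its face.*

*Proof.* For (a), normalize the matrix to be $I$ at a point where the line meets $F$. Along the line the weight is then a multiple of $\det(I+sM)$ with $M$ symmetric, which has only real zeros. Concavity is Minkowski's determinant inequality, and log-concavity of $P_r$ follows from (1.3).

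For (b), the case $c=0$ is immediate. For $c\ge1$ we use the classical comparison with an exponential distribution [1]. Put $\zeta=\omega_r^{1/c}$ and $S(s)=\pi_F(\zeta>s)$. Marginals of log-concave functions are log-concave [13], so $S$ is log-concave, and $S(0)=1$. Choose $\theta>0$ such that
$$
\int_0^\infty s^{c-1}\big(S(s)-e^{-\theta s}\big)\,ds=0 .
$$
The function $\log S(s)+\theta s$ is concave and vanishes at $0$. Hence, for some finite $s_0$, the difference $S(s)-e^{-\theta s}$ is nonnegative before $s_0$ and nonpositive after it. Therefore
$$
\int_0^\infty(s^c-s_0^c)\,s^{c-1}\big(S(s)-e^{-\theta s}\big)\,ds\le0 .
$$
These two relations give $\int\zeta^c\,d\pi_F=c!/\theta^c$ and $\int\zeta^{2c}\,d\pi_F\le(2c)!/\theta^{2c}$, which is the bound.

The law given the face is a mixture of laws $P_r$ with the same $F$. The last assertion follows from convexity of $\chi^2$ in its first argument. ∎

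Apart from the order $c$, the bound does not depend on the dimension, the data or the conditioning of $A$. The case $c=0$ contains the theorem of [8].

**Corollary 3.4.** *Under Assumption 3.1, let $F$ be a face with $\mathbb P(x^\star\in F)>0$. Then $c(F)=0$, and $x^\star$ conditioned on $F$ has law $\pi_F$. If $f$ is piecewise linear, then $x^\star$ lies in such a face almost surely.*

*Proof.* If $x^\star\in F$, then $\hat b\in AF+\{r:A^Tr\in\partial f_F\}$. This convex set has dimension at most $m-c(F)$, so positive probability forces $c(F)=0$. Now apply Corollary 3.3(b). A piecewise linear function has only finitely many faces. ∎

## 4. Examples

All examples have $A=I$. The first two show that Theorem 3.2 and Corollary 3.3 are sharp. The third shows that singular measures do arise.

### 4.1. Every determinant occurs

**Proposition 4.1.** *Let $c,d\ge1$, and let $M(t)=I+\sum_{i=1}^dt_iM_i$ with symmetric $c\times c$ matrices $M_i$. There is a finite convex function $f$ on $\mathbb R^d\times\mathbb R^c$ such that, with positive probability, $F_r$ is a $d$-dimensional graph over the coordinates $t$, $c(F_r)=c$, and*
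$$
\omega_r\propto\det M(t+a_r).
$$
*The translations $a_r$ can be made uniformly as small as desired.*

*Proof.* Let $U$ be a bounded open convex set on whose closure $M$ is positive definite. For $\gamma>0$ and $w\in\mathbb R^c$, put $a_i(w)=-\frac\gamma2\,w\cdot M_iw$ and $r(w)=(a(w),\gamma w)$. Define
$$
f(t,y)=\max_{\|w\|\le1}\left\{\gamma\,w\cdot y-\tfrac\gamma2\,w\cdot M(t)w+\tfrac12\|r(w)\|^2\right\}.
$$
This is a maximum of affine functions of $(t,y)$ with gradients $r(w)$.

The last term has Hessian $O(\gamma^2)$ in $w$. For small $\gamma$ and $t\in U$, the expression is therefore strictly concave in $w$, and $f$ is differentiable at $(t,y)$. A point $w$ with $\|w\|<1$ is the maximizer exactly when
$$
y=M(t+a(w))\,w-\gamma w .
$$
Thus $F_{r(w)}$ has dimension $d$ and a one-point subdifferential, so $c(F_{r(w)})=c$.

The corresponding data are $q=\big(t+a(w),\,M(t+a(w))\,w\big)$. The map $(t,w)\mapsto q$ is injective, because $q$ determines the solution and the residual. Its Jacobian is $\det M(t+a(w))$, which is positive for small $\gamma$. Changing variables identifies the weight, and $a(w)=O(\gamma)$. ∎

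The determinantal form is more restrictive than the properties in Corollary 3.3(a). For example, $1-t_1^2-t_2^2-t_3^2$ has these properties on the unit ball with $c=2$. Its homogenization has rank four, however, so it is not a $2\times2$ real symmetric determinant. It therefore almost never occurs as the weight of a face with $c(F)=2$.

### 4.2. Group sparsity

Let $f(x)=\gamma\|x\|$ on $\mathbb R^{c+1}$. The nonzero faces are the rays $F=\{su:s>0\}$ with $\|u\|=1$, and $c(F)=c$. On such a ray $r=\gamma u$ and $\hat b=(s+\gamma)u$. Polar coordinates give
$$
\omega_r(su)\propto(s+\gamma)^c,\qquad\pi_F(ds)\propto e^{-s^2/2-\theta s}\,ds,\qquad\theta=\gamma-b\cdot u .
$$
The formula of [8] therefore fails for a single group of size two.

Let $\theta\to\infty$ with $\gamma\theta\to0$. Under $\pi_F$, the variable $\theta s$ converges to a standard exponential variable, together with all its moments. Hence $\chi^2(P_r\,\|\,\pi_F)\to\binom{2c}c-1$. Since the divergence is continuous in $u$, nearly extremal rays have positive probability. The constant in Corollary 3.3(b) is thus optimal for every $c$.

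### 4.3. Singular curvature

Let $K\subset\mathbb R^2$ be a symmetric convex body whose normal angle $\vartheta$ is a continuous, strictly increasing, singular function of the arc length $\ell$. Let $f$ be its support function, so that the residual is the projection of $\hat b$ onto $K$. The nonzero faces are rays with $c(F)=1$.

At distance $s$ from $K$, the area element is $ds\,(d\ell+s\,d\vartheta)$. The measures $d\ell$ and $d\vartheta$ are mutually singular, so the weights $1$ and $s$ both occur with positive probability. The residuals with weight $s$ lie in a set of length zero. A Jacobian computed from the almost everywhere defined curvature of $\partial K$ would miss this part of the distribution.

## 5. Conclusions and Further Research

We have described the conditional distributions of regularized Gaussians for all convex regularization functions and forward operators for which the samples are well defined. They differ from the restricted posterior by the determinant of a positive definite affine matrix function, exactly as they would under smoothness assumptions. All such determinants occur, and their order gives a sharp bound on the divergence from the posterior.

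The description has limits. For strictly convex $f$ the faces are points, and the conditional statement is trivial. The mixing measure $\nu$ remains implicit, as do the face probabilities in the piecewise linear theory [8, 12]. The matrices are obtained by compactness, and computing them from a solver for (1.2) would be useful for sampling within a face. Finally, conditioning on the face alone gives a mixture of determinants, and we have not characterized which mixtures occur.

## Appendix A. Auxiliary lemmas and proofs

The first lemma collects standard properties of Monge–Ampère measures in the form used above.

**Lemma A.1.** *For finite convex functions on $\mathbb R^k$, the following hold.*

*(a) If $u_n\to u$ locally uniformly, then $\int\Phi\,dG_{u_n}\to\int\Phi\,dG_u$ for every continuous $\Phi(w,y)$ that vanishes for $w$ outside a compact set.*

*(b) For $\chi\in C_c$ and a polynomial $P$, the integral $\int\chi(w)P(y)\,dG_{\varphi_\lambda}$ is a polynomial in $\lambda\in\mathbb R_+^{d+1}$.*

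*(c) Equation (2.1) holds with a homogeneous polynomial of degree $k$ whose coefficients are nonnegative Borel functions with sum $1$.*

*Proof.* For almost every $y$, each of the functions $u(w)-y\cdot w$ and $u_n(w)-y\cdot w$ has at most one minimizer. If the first has one, convexity shows that the others have minimizers converging to it. If it has none, their minimizers leave every compact set. Subgradients over a compact set are uniformly bounded, so dominated convergence proves (a).

For smooth functions, the integral in (b) equals $\int\chi\,P(\nabla\varphi_\lambda)\det D^2\varphi_\lambda\,dw$. This is a polynomial of degree at most $k+\deg P$. Mollification and (a) prove (b).

For $P=1$ the polynomial is homogeneous. Its coefficients are nonnegative measures, because mixed discriminants of positive semidefinite matrices are nonnegative. They sum to $\operatorname{MA}(\varphi)$, and the Radon–Nikodym theorem gives (c). ∎

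Up to multinomial factors, these coefficients are the mixed Monge–Ampère measures. Dinew [6] proved a Minkowski-type inequality for their complex analogues that allows singular measures. On differentiability points of convex functions, Theorem 2.3 strengthens that inequality to a determinantal representation.

For the remaining lemmas, let $\varphi,\psi,B,E$ and $w(x)$ be as in the proof of Theorem 2.3. Put
$$
\beta_w(y)=\varphi(w)+\psi(y)-w\cdot y,\qquad S(w,T)=\{\beta_w\le T\},\qquad\Delta(w,T)=S(w,T)-S(w,T).
$$
The sections $S(w,T)$ are convex bodies that vary continuously with $w$. For $w\in B$ and $T\le1$ they lie in a fixed ball $\Omega$, and they shrink to $\{\nabla\varphi(w)\}$ as $T\to0$. By convexity, for $x\in\partial\varphi(w)$ and $a\ge1$,
$$
S(w,aT)-x\subset a\,(S(w,T)-x).\tag{A.1}
$$

Let $z$ be the center of the John ellipsoid of $S(w,T)$, so that $z+\Delta(w,T)/(2k)\subset S(w,T)$. For $0<\eta\le\frac12$, we call $z+(1-\eta)(S(w,T)-z)$ the *$\eta$-core* of the section.

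**Lemma A.2.** *Let $W\subset B$, $T>0$ and $C_\eta=6k/\eta$. There are at most countably many $w_j\in W$ whose sections $S(w_j,T)$ have disjoint $\eta$-cores, such that every $w\in W$ satisfies, for some $j$,*
$$
\nabla\varphi(w)\in S(w_j,C_\eta T),\qquad\Delta(w,T)\subset C_\eta\,\Delta(w_j,T).
$$

*Proof.* Take a maximal family with disjoint cores. It is countable because cores have interior points. For $w\in W$, some point $y_0$ lies in the cores of both $w$ and some $w_j$.

For $\zeta\in\eta\Delta(w,T)/(2k)$ we have $y_0\pm\zeta\in S(w,T)$. The second difference of $\beta_w$ at $y_0$ with step $\zeta$ is therefore at most $2T$. The same is true for $\beta_{w_j}$, because $\beta_{w_j}-\beta_w$ is affine. Hence $0\le\beta_{w_j}(y_0\pm\zeta)\le4T$. By (A.1), $2\zeta\in4\Delta(w_j,T)$, which proves the second inclusion.

Comparing the values at $y_0\pm\zeta$ also gives $|2(w-w_j)\cdot\zeta|\le5T$. For $x=\nabla\varphi(w)$ we have $x-y_0\in\Delta(w,T)$, and so
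$$
\beta_{w_j}(x)=\beta_{w_j}(y_0)-\beta_w(y_0)+(w-w_j)\cdot(x-y_0)\le T+5kT/\eta\le C_\eta T.\qquad∎
$$

**Lemma A.3.** *Write $S_x(T)=S(w(x),T)$ for $x\in E$.*

*(a) If $H$ is bounded and Borel, the mean of $|H-H(x)|$ over $S_x(T)$ tends to zero in measure on $E$ as $T\to0$.*

*(b) There are $C,\delta_0>0$ such that, for $T\le1$ and $\delta\le\delta_0$,*
$$
\delta\,(S_x(T)-x)\subset S_x(\delta^{3/2}T)-x
$$
*for all $x\in E$ outside a set of measure at most $C\delta^{1/4}$.*

*Proof.* (a) Let $H_0\in L^1(\Omega)$ and $\alpha>0$. Apply Lemma A.2 to those $w\in B$ for which the mean of $|H_0|$ over the $\eta$-core exceeds $\alpha$. By (A.1), the volume of $S(w_j,C_\eta T)$ is at most $(2C_\eta)^k$ times that of the core of $S(w_j,T)$. The selected cores are disjoint, so the corresponding points $x\in E$ have measure at most
$$
(2C_\eta)^k\,\|H_0\|_{L^1(\Omega)}/\alpha.\tag{A.2}
$$

Assume $|H|\le1$, and choose a continuous $H'$ with $|H'|\le1$ that is close to $H$ in $L^1(\Omega)$. The core omits at most a fraction $k\eta$ of the section. The mean in (a) is therefore at most
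$$
2k\eta+\operatorname*{mean}_{\text{core}}|H-H'|+\operatorname*{mean}_{S_x(T)}|H'-H'(x)|+|H'(x)-H(x)| .
$$
First choose $\eta$ small. Then choose $H'$ so that the second and fourth terms are small outside a small set, uniformly in $T$. This is possible by (A.2) and Markov's inequality. The third term tends to zero because the sections shrink to $x$.

(b) Apply Lemma A.2 with $W=B$ and $\eta=\frac12$. Then $\sum_j|S(w_j,T)|\le2^k|\Omega|$. It suffices to show that the exceptional points assigned to $j$ have measure at most $C\delta^{1/4}|S(w_j,T)|$. Below, constants depend only on $k$.

Change coordinates affinely so that $S(w_j,T)$ lies between concentric balls of radii $1$ and $k$. All points $x$ assigned to $j$ lie in $P=S(w_j,12kT)$. Both $P$ and their sets $\Delta(w(x),T)$ have diameter at most $C$. On $P$, the convex function $\beta=\beta_{w_j}/T$ takes values in $[0,12k]$.

Put $\rho=\delta^{1/4}$, and let $P_\rho$ be the set of points of $P$ at distance at least $\rho$ from its boundary. Then $|P\setminus P_\rho|\le C\rho$, and $\beta$ is $C/\rho$-Lipschitz on $P_{\rho/2}$. Choose $\sigma=C\delta$ so that
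$$
\delta\,\Delta(w(x),T)\subset\operatorname{conv}\{\pm\sigma e_1,\dots,\pm\sigma e_k\}.
$$
For small $\delta$ we have $\sigma\le\rho/2$. Let $D_i(x)=\beta(x+\sigma e_i)+\beta(x-\sigma e_i)-2\beta(x)\ge0$.

On a segment parallel to $e_i$, the integral of $D_i$ telescopes to terms at the two endpoints. It is at most $2\sigma^2$ times the Lipschitz constant. Hence
$$
\int_{P_\rho}D_i(x)\,dx\le C\delta^2/\rho .
$$
By Markov's inequality, $\max_iD_i\le\delta^{3/2}$ on $P$ outside a set of measure at most $C(\rho+\delta^{1/2}/\rho)=2C\delta^{1/4}$.

At each remaining point $x$ assigned to $j$, the function $\beta_{w(x)}/T$ is nonnegative, vanishes at $x$, and has the same second differences as $\beta$. Its values at $x\pm\sigma e_i$ are therefore at most $\delta^{3/2}$. By convexity, $x+\delta\Delta(w(x),T)\subset S_x(\delta^{3/2}T)$, which proves (b). ∎
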